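# Standardized Gradients and Rescaling Symmetry: For Generic Data, SING Has No Regular Rest Point

Claude

*Autonomous unpublished manuscript*

## Abstract

SING standardizes the gradient of each parameter tensor before handing it to AdamW. Its authors observed that trainable normalization layers make the gradient norm grow, and asked why. We identify an obstruction to convergence that produces such growth. Our setting is the square loss, with fresh samples, any fixed batch size and a slowly varying, non-summable learning rate.

If the network is invariant under a rescaling of tensors that carry no weight decay, then for Baire-generic data the mean update of SING vanishes at no regular parameter. The iterates therefore almost surely converge to no such parameter. Regularity is an explicit non-degeneracy condition. We verify it off an algebraic set for a linear LayerNorm–LayerScale block and for square, bias-free leaky-ReLU networks of width at least four.

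For the latter networks, of depth $D\ge2$ and without weight decay, we also obtain a result about predictions. Almost surely, if the predictions converge to a nonzero function while the layer directions stay away from that algebraic set, then $D-1$ layers grow in proportion to the accumulated learning rate $\tau_t$. The remaining layer shrinks like $\tau_t^{-(D-1)}$, and its gradient grows like $\tau_t^{D-1}$. Such convergence is impossible for learning rates $t^{-a}$ with $a\le 1-1/D$. A linear model with scalar gains attains these exponents.

## 1 Introduction

Normalizing the gradient layer by layer is a standard remedy for vanishing and exploding gradients [1–4]. SING, introduced by Courtois et al. [1], applies this remedy as a wrapper. Each tensor's gradient is centered and normalized, then passed to a host optimizer. Whatever the host does, the update no longer depends on the scale of any layer's gradient.

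Two questions are left open in [1]. The first is whether SING converges when the host is AdamW. The second concerns a failure seen in the experiments: the gradient norm kept increasing when the LayerNorm parameters were trained, and the method also combined poorly with LayerScale. Freezing these parameters helped, but no explanation was given.

We show that scale invariance itself obstructs convergence. Suppose the network is unchanged when one tensor $\theta_1$ is multiplied by a positive number and another tensor $\theta_2$ is divided by it. The gradients of every mini-batch then satisfy
$$\langle G_1,\theta_1\rangle=\langle G_2,\theta_2\rangle=:X .$$
For SGD to be at rest in these two radial directions, the single equation $\mathbb E X=0$ suffices. After layer-wise normalization, two equations are needed:
$$\mathbb E\big[X/\|G_1\|\big]=0,\qquad \mathbb E\big[X/\|G_2\|\big]=0 .$$
The relative scale of the two tensors cannot be adjusted to solve the extra equation, because the normalized update does not depend on it. The system is overdetermined.

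**Contributions.** We turn this count into theorems for the square loss and for generic data densities. The first three results hold for every fixed batch size and all momentum parameters, with no small-noise or large-batch approximation.

1. **No rest points.** Under any rescaling symmetry of undecayed tensors, the mean update has no regular zero. Convergence to a regular parameter has probability zero (Theorem 3.3).
2. **An explosion law.** Suppose $L$ undecayed tensors can be rescaled subject to a fixed product, and the iterates converge modulo these rescalings to a regular point. Then exactly one of these tensors collapses, and its gradient grows like the $(L-1)$-th power of the accumulated learning rate (Theorem 3.4).
3. **A cost of depth.** Consider square, bias-free leaky-ReLU networks of width at least four, without weight decay, whose layer directions do not degenerate. Convergence of the predictions to a nonzero function already forces the explosion law. It also forces the learning rates of the first $t$ steps to sum to $o(t^{1/D})$ (Theorem 3.5).

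We also show that the explosion occurs, for an open set of data, in a model with scalar gains trained with an SGD host and batch size one (Theorem 5.2). By contrast, normalizing all tensors by one common norm gives rest points near non-degenerate minima when the batch is large (Proposition 3.6).

Section 2 fixes the algorithm and Section 3 states the main results. Section 4 compares them with earlier work, and Section 5 treats two examples and the limitations. All proofs are in Appendix A.

## 2 Algorithm

A network $f(x;\theta)\in\mathbb R^q$ takes inputs in the open unit ball $\mathcal X\subset\mathbb R^d$. Its parameter is a list of tensors $\theta=(\theta_1,\dots,\theta_D)\in E_1\times\dots\times E_D=\mathbb R^p$. Each tensor is a vector, possibly of length one, or a matrix with at least two rows and three columns. Norms are Euclidean or Frobenius. We write $N(g)=g/\|g\|$, with $N(0)=0$.

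The loss is $\frac12\|f(x;\theta)-y\|^2$. With $\phi$ the centralization map specified below, define linear maps $J_k(x,\theta):\mathbb R^q\to E_k$ by
$$J_k(x,\theta)r=\phi\big(\nabla_{\theta_k}\langle r,f(x;\theta)\rangle\big).$$
Any measurable convention may be used where $f$ is not differentiable. A batch of $B$ independent samples $(x_i,y_i)\sim P$ gives
$$G_k(\theta)=\sum_{i=1}^B J_k(x_i,\theta)\big(f(x_i;\theta)-y_i\big),\qquad s_k(\theta)=N(G_k(\theta)).$$
Let $s^t=s(\theta^t)$ be computed from a fresh batch. Starting from $m^{-1}=v^{-1}=0$, the iteration is
$$
\begin{aligned}
m^t&=\beta_1m^{t-1}+(1-\beta_1)s^t, & v^t&=\beta_2v^{t-1}+(1-\beta_2)(s^t)^2,\\
u^t&=m^t/\rho(\sqrt{v^t}), & \theta_k^{t+1}&=\theta_k^t-\eta_t\,(u_k^t+\lambda_k\theta_k^t).
\end{aligned}\tag{1}
$$
Operations are entrywise, $\beta_1,\beta_2\in[0,1)$, and $\lambda_k\ge0$ is the weight decay of tensor $k$. Unless stated otherwise, results hold for both of the following variants.

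- **Variant A (SING with AdamW).** The map $\phi$ subtracts the mean from each row of a matrix and leaves vectors unchanged. The function $\rho:[0,1]\to(0,\infty)$ is Lipschitz and strictly increasing. This covers Adam's $\rho(z)=z+\epsilon$ and the softplus calibration used in [1].
- **Variant N (normalization with SGD).** Here $\phi$ is the identity and $\rho\equiv1$. This is layer-wise normalized SGD, with optional momentum.

We omit Adam's bias correction. It changes $u^t$ by a geometrically vanishing term and does not affect the proofs.

**Learning rates.** Throughout, $(\eta_t)$ is deterministic, positive and non-increasing, with
$$\tau_t:=\sum_{i<t}\eta_i\to\infty,\qquad \eta_{t+1}/\eta_t\to1 .$$
The main examples are $\eta_t=\eta_0(t+1)^{-a}$ with $0\le a\le1$.

**Data.** Let $\mathcal P$ be the set of probability densities on $\mathcal X\times\mathbb R^q$ with a finite second moment. It is complete for the distance $\int(1+\|y\|^2)|P-P'|$. A property holds for *generic* $P$ if it holds on a countable intersection of dense open subsets of $\mathcal P$. Such a set is dense by Baire's theorem. For example, full support is generic. Our generic sets depend on the network and on $B,\beta_1,\beta_2,\rho,(\lambda_k)$, but not on the learning rates or the initialization.

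**Mean update.** Freeze $\theta$, and let $\bar u(\theta)=\bar u(\theta,P)$ be the limit of $\mathbb Eu^t$. The mean update is
$$V_k(\theta)=-\bar u_k(\theta)-\lambda_k\theta_k .$$
A *rest point* is a zero of $V$.

## 3 Theoretical Analysis

### 3.1 Rescaling symmetries and regular parameters

For $c\in\mathbb R^D$, write $e^c\theta=(e^{c_1}\theta_1,\dots,e^{c_D}\theta_D)$.

**Definition 3.1.** A *rescaling symmetry* is a nonzero subspace $\mathcal S\subset\mathbb R^D$ such that $f(\cdot;e^c\theta)=f(\cdot;\theta)$ and $\lambda_kc_k=0$ for all $c\in\mathcal S$, all $\theta$ and all $k$. The first $L\ge2$ tensors form a *chain* if
$$\mathcal S=\{c:\ c_1+\dots+c_L=0,\ c_k=0\text{ for }k>L\}$$
is a rescaling symmetry.

Rescaling multiplies $G_k$ by $e^{-c_k}$ and leaves $s_k$ unchanged. Therefore
$$V(e^c\theta)=V(\theta)\qquad(c\in\mathcal S).\tag{2}$$

Counting equations requires $V$ to be continuous and its components to be truly distinct. The next definition makes both requirements precise, without reference to the data or the batch size.

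Let $\Sigma_k$ be the unit sphere of $E_k$ if tensor $k$ is a vector. If it is a matrix, let $\Sigma_k$ be the set of unit rank-one matrices in the range of $\phi$. A *test function* is a real function on the unit sphere of $E_k$ that is continuous and odd in Variant A, and linear in Variant N.

**Definition 3.2.**

(i) An open set of parameters is *tame* if, at each of its points, $f(x;\cdot)$ is differentiable for almost every $x$, and if every compact subset $K$ has a constant $C$ such that, for all $\theta,\theta'\in K$ and all $k$:

- $\|f(x;\theta)\|+\|J_k(x,\theta)\|\le C$ for almost every $x$;
- $\|f(x;\theta)-f(x;\theta')\|+\|J_k(x,\theta)-J_k(x,\theta')\|\le C\|\theta-\theta'\|$ outside a set of inputs of volume at most $C\|\theta-\theta'\|$;
- $\operatorname{vol}\{x:\|J_k(x,\theta)\|\le t\}\le Ct$ for all $t>0$.

(ii) A finite list of pairs $(\theta^{(i)},k_i)$ is *independent* if any test functions satisfying
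$$\sum_i\Psi_i\big(N(J_{k_i}(x,\theta^{(i)})r)\big)=0\quad\text{for almost every }(x,r)\tag{3}$$
must satisfy $\Psi_i=0$ on $\Sigma_{k_i}$ for every $i$.

(iii) A tame set $\mathcal R$ is *regular* if it is invariant under $\mathcal S$ and, at every $\theta\in\mathcal R$, all tensors are nonzero and the list $(\theta,1),\dots,(\theta,D)$ is independent.

Explicit regular sets of full measure are given in Theorem 3.5 and Proposition 5.1.

### 3.2 Absence of rest points

**Theorem 3.3 (No regular rest point).** Let $\mathcal S$ be a rescaling symmetry and $\mathcal R$ a regular set. For generic $P$, the following hold.

1. If $\theta\in\mathcal R$ and $V_k(\theta)\in\mathbb R\theta_k$ for every $k$, then at least $\dim\mathcal S$ of the $V_k(\theta)$ are nonzero. In particular, $\mathcal R$ contains no rest point.
2. From every initialization, the probability that $\theta^t$ converges to a point of $\mathcal R$ is zero.

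A small bias in the gradient usually moves the limit of an algorithm slightly away from a minimizer. Here it removes the limit altogether. This happens at every fixed batch size, however large.

### 3.3 Exploding gradients

The parameters might still converge modulo the symmetry. For a chain of length $L$, let $\bar\theta$ be the *balanced* version of $\theta$. It is obtained by rescaling the first $L$ tensors to equal norms while keeping the product of their norms. It defines the same function as $\theta$.

**Theorem 3.4 (Explosion law).** Let the first $L$ tensors form a chain, let $\mathcal R$ be regular for this symmetry, and let $P$ be generic. Almost surely, if $\bar\theta^t$ converges to a point of $\mathcal R$, then there are an index $j\le L$ and numbers $b,b_1,\dots,b_L>0$ such that
$$
\|\theta_k^t\|\sim b_k\tau_t\quad(k\le L,\ k\ne j),\qquad
\|\theta_j^t\|\sim b_j\tau_t^{-(L-1)},\qquad
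\mathbb E\big[\|G_j(\theta^t)\|\,\big|\,\theta^t\big]\sim b\,\tau_t^{L-1}.
$$
This event can have positive probability only if
$$\eta_t\tau_t^{L-1}\to0,\qquad\text{which implies}\qquad\tau_t=o(t^{1/L}).\tag{4}$$
For $\eta_t=\eta_0(t+1)^{-a}$, condition (4) means $a>1-1/L$.

Condition (4) arises because normalization keeps the steps of the collapsing tensor at size $\eta_t$. These steps must be small compared with the tensor itself.

### 3.4 Convergence of the predictions in deep networks

Convergence of the predictions is weaker than convergence of $\bar\theta^t$, since individual neurons can also be rescaled. The next theorem shows that, away from degenerate layers, this extra freedom does not help.

Fix $\ell\in(0,1)$ and let $\operatorname{act}(z)=\max(z,\ell z)$. Consider
$$f(x;\theta)=W_D\operatorname{act}\big(W_{D-1}\cdots\operatorname{act}(W_1x)\big),\qquad W_k\in\mathbb R^{n\times n}.\tag{5}$$
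A *partial product* is a matrix $S_lW_l\cdots S_kW_k$, where $k\le l$ and each $S_i$ is diagonal with entries in $\{\ell,1\}$. Let $\mathcal N$ be the set of parameters for which every partial product

- is invertible and has no zero entry,
- is not a multiple of an orthogonal matrix, and
- does not have $\mathbf 1=(1,\dots,1)^\top$ as an eigenvector.

The complement of $\mathcal N$ is a proper algebraic set.

**Theorem 3.5 (Deep networks).** Let $n\ge4$ and $D\ge2$, with no weight decay. The $D$ layers of (5) form a chain, and $\mathcal N$ is regular. For generic $P$, the following implication holds almost surely. If

1. the predictions $f(\cdot;\theta^t)$ converge pointwise to a nonzero function, and
2. the directions $(N(W_1^t),\dots,N(W_D^t))$ eventually stay in a compact subset of $\mathcal N$,

then $\bar\theta^t$ converges in $\mathcal N$, and the conclusions of Theorem 3.4 hold with $L=D$. In particular, for $\eta_t=\eta_0(t+1)^{-a}$ with $a\le1-1/D$, the probability that both conditions hold is zero.

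Such convergence is thus excluded at every depth $D\ge2$ for the usual schedule $t^{-1/2}$. For any schedule that permits it, accumulating a total learning rate $\tau$ takes asymptotically more than $\tau^D$ steps.

### 3.5 A common norm restores rest points

Dividing the whole gradient by its norm also biases the update. It does not create the obstruction.

**Proposition 3.6.** Let $f$ be invariant under a Lie group of linear maps of $\theta$. Suppose $f$ is $C^2$ in $\theta$ on a tame neighborhood of $\theta^*$, with derivatives bounded uniformly in $x$. Suppose $\theta^*$ is a critical point of the population loss under $P$, with Hessian positive definite on the orthogonal complement of the tangent space to its orbit. Let $G$ be the full, uncentralized batch gradient.

Then, for every neighborhood of $\theta^*$ and every sufficiently large $B$, the field $-\mathbb EN(G(\theta))$ has a zero in that neighborhood for all data densities close enough to $P$.

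## 4 Related Work

Layer-wise normalization was proposed by Yu et al. [2] and is part of LARS and LAMB [3, 4]. The guarantees for SING in [1] assume a globally smooth loss, use no AdamW host, and increase the batch size with the target accuracy. They are compatible with our results, which fix the batch size.

Normalizing a stochastic gradient is known to introduce a bias. Hazan et al. [5] showed that normalized SGD can require large batches. Counterexamples are also known for sign descent [6] and Adam [7]. The closest analysis of mean updates is by Dereich, Jentzen and coauthors [8, 9]. They identify the possible limits of Adam with the zeros of a vector field, and show that zeros exist for strongly convex problems with large batches. In a class of quadratic problems, they prove that the limit is the minimizer exactly when the data are symmetric. Our $V$ is the analogue of their field. We show that, under a rescaling symmetry, it generically has no regular zero at all.

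Rescaling symmetries give conservation laws for gradient flow [10, 11]. Ziyin et al. [12] showed that SGD noise moves the parameters along symmetry orbits toward a noise equilibrium, and increases the norm of scale-invariant parameters. In the time variable $\tau$, that motion has speed proportional to the learning rate. The speeds in Theorem 3.4 stay positive as the learning rate tends to zero. Recent work [13, 14] studies the failure of standard optimizers to be equivariant under these symmetries, and ways to restore equivariance. We know of no published result giving generic non-existence of rest points, or the restriction (4).

The proofs use several classical ideas. The dimension count is a form of parametric transversality, close to the argument of Sauer, Yorke and Casdagli [15]. We perturb the data through Hampel's influence function [16]. The memory of the host is handled by the Poisson equation of stochastic approximation [17], and Theorem 5.2 uses a lock-in argument as in [18]. Recovering weights from the kinks of a network follows [19, 20].

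## 5 Examples

### 5.1 LayerNorm and LayerScale

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ and $\operatorname{LN}(x)=\sqrt n\,N(\Pi x)$. Consider the residual block
$$f(x;\gamma,\nu,W)=x+\nu\odot W\big(\gamma\odot\operatorname{LN}(x)\big),$$
where $\gamma\in\mathbb R^n$ is the LayerNorm gain, $\nu\in\mathbb R^n$ is the LayerScale vector and $W\in\mathbb R^{n\times n}$. As is customary, $\gamma$ and $\nu$ carry no weight decay. They therefore form a chain, whatever the decay on $W$. If $W$ is not decayed either, all three tensors form a chain. We write $\gamma^{-1}$ for the entrywise inverse.

**Proposition 5.1.** In Variant A with $n\ge3$, the following conditions define a regular set for either chain:

- $W$ is invertible;
- the vectors $\gamma$, $\nu$, $W(\gamma_1e_1-\gamma_2e_2)$ and $W^{-\top}\gamma^{-1}$ have no zero entry;
- $\langle\mathbf 1,\gamma^{-1}\rangle\ne0$.

Theorems 3.3 and 3.4 thus apply to this block. Weight decay on the matrices breaks every rescaling symmetry that moves a matrix, but not the one between $\gamma$ and $\nu$. Freezing these vectors removes it. This agrees with the remedy found empirically in [1].

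### 5.2 Scalar gains

Consider $f(x;\theta)=\gamma_2\cdots\gamma_L\langle w,x\rangle$, with scalar gains $\gamma_k$ and $w\in\mathbb R^d$.

**Theorem 5.2 (The explosion occurs).** Let $d,L\ge2$. Use Variant N with $B=1$, $\beta_1=0$, no weight decay, and $\eta_t=\eta_0(t+1)^{-a}$ with $1-1/L<a<1$. There is a nonempty open set $\mathcal U\subset\mathcal P$ with the following property.

For every $P\in\mathcal U$ with full support, there is a nonempty open set of initializations from which, with probability tending to one as $\eta_0\to0$, the balanced parameters converge and
$$\gamma_k^t\sim b\,\tau_t\quad(2\le k\le L),\qquad \|w^t\|\sim b'\tau_t^{-(L-1)}$$
for constants $b,b'>0$. When $L=2$, the set $\{\gamma_2\ne0,\ w\ne0\}$ is regular.

For $L=2$, the threshold $a=1/2$ in Theorem 3.4 is therefore sharp. For $L>2$, the example attains the same exponents throughout the range $1-1/L<a<1$. It is not regular in that case, because all the gains receive the same standardized gradient.

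### 5.3 Limitations

The theorems do not exclude convergence to non-regular parameters, such as networks with singular layers. Theorem 3.5 also does not say which outcome occurs: explosion, degeneration, or failure of the predictions to converge to a nonzero function.

Genericity is topological. Special distributions, such as a realizable model with symmetric noise and no weight decay, do have rest points. We give no quantitative lower bound on the growth constants, which may be small for large batches.

We treat the square loss, fresh samples and an infinite horizon. Finite datasets and LookAhead are not covered. As in the analysis of [1], no safeguard constant is added to the norm in $N$. Finally, we have run no experiments, and we do not claim that this mechanism is the only cause of the behavior reported in [1].

## 6 Conclusion

Under a rescaling symmetry, layer-wise standardization leaves more equations than unknowns. For generic data and the square loss, no regular parameter is then a rest point. Along a chain, convergence modulo rescaling to a regular point forces one tensor to collapse and its gradient to explode, with an exponent that grows with the length of the chain. The count no longer applies if the symmetry is broken, by freezing or decaying tensors, or if the tensors it links share a single normalizer.

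## Appendix A: Theorems & Proofs

Constants $C$ may change from line to line. A density is *simple* if it is bounded and has bounded support. Simple densities are dense in $\mathcal P$. Let $\mathcal F_t$ be generated by the batches used before step $t$.

For a history $\mathbf s=(s_{[0]},s_{[1]},\dots)$ in $[-1,1]^p$, listed from the most recent term, put
$$U(\mathbf s)=\frac{(1-\beta_1)\sum_j\beta_1^js_{[j]}}{\rho\Big(\big((1-\beta_2)\sum_j\beta_2^js_{[j]}^2\big)^{1/2}\Big)}.$$
Then $u^t=U(s^t,\dots,s^0,0,\dots)$, and $\bar u(\theta)$ is the mean of $U$ over independent copies of $s(\theta)$. The map $U$ is bounded. In each coordinate, the argument of $\rho$ is a weighted $\ell^2$ norm. Hence, for some $\kappa\in(0,1)$,
$$\|U(\mathbf s)-U(\mathbf s')\|\le C\sum_{j\ge0}\kappa^j\|s_{[j]}-s'_{[j]}\|.\tag{6}$$
The same bound holds for each tensor separately.

### A.1 Proof of Theorem 3.3

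The proof rests on four lemmas.

**Lemma A.1 (Continuity).** Let $K$ be a compact subset of a tame set.

1. For every $P$ and $\theta\in K$, each $G_k(\theta)$ is almost surely nonzero. With a common batch, $\mathbb E\|s(\theta)-s(\theta')\|\to0$ uniformly on $K$ as $\|\theta-\theta'\|\to0$.
2. The map $\bar u$ is continuous on $K\times\mathcal P$.
3. For simple $P$, the map $\bar u(\cdot,P)$ is Hölder on $K$ with every exponent below one. The constant depends on $P$ only through the bounds on its density and support.

*Proof.* By tameness, $J_k(x,\theta)\ne0$ for almost every $x$. Since $P$ has a density, $G_k\ne0$ almost surely.

Let $P$ be simple, and condition on all samples but the first. For a given $x_1$, the labels $y_1$ with $\|G_k\|\le t$ lie in a slab of width $Ct/\|J_k(x_1,\theta)\|$. For $t\le1$, this gives
$$\mathbb P(\|G_k\|\le t)\le C\int\min\Big(1,\frac{t}{\|J_k(x,\theta)\|}\Big)dx\le Ct\log(e/t).$$
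Put $h=\|\theta-\theta'\|\le1$. Tameness gives $\|G_k(\theta)-G_k(\theta')\|\le Ch$ outside an event of probability $Ch$. Since $\|N(g)-N(g')\|\le2\min(1,\|g-g'\|/\|g\|)$, we obtain
$$\mathbb E\|s(\theta)-s(\theta')\|\le Ch\log^2(e/h).$$
Together with (6), this proves claim 3.

Batches from $P$ and $P'$ can be coupled to differ with probability at most $B\|P-P'\|_1$. Approximating by simple densities then gives claim 1. The same coupling and (6) give $\|\bar u(\theta,P)-\bar u(\theta,P')\|\le C\|P-P'\|_1$, and claim 2 follows. ∎

**Lemma A.2 (Perturbing the data).** Let $P_0,Q_1,\dots,Q_H$ be simple. For $\alpha_h\ge0$ with $\sum_h\alpha_h\le1$, put $P_\alpha=P_0+\sum_h\alpha_h(Q_h-P_0)$.

1. On a tame set, $\partial_\alpha\bar u(\theta,P_\alpha)$ exists and is jointly continuous in $(\theta,\alpha)$.
2. Write $\partial_Q\bar u$ for the derivative at $P_0$ in the direction $Q-P_0$. For an independent list $(\theta^{(i)},k_i)$ in a tame set, the vectors $\big(\partial_Q\bar u_{k_i}(\theta^{(i)})\big)_i$, with $Q$ simple, span $\prod_iE_{k_i}$.

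*Proof.* Let $U_j$ be $U$ with all but the $j$ most recent terms of the history set to zero. Its expectation is a polynomial in $\alpha$, with coefficients continuous in $\theta$. A partial derivative of this polynomial is a sum over the $jB$ samples, each term comparing the law $Q_h$ with the law $P_0$ for one sample. Since $\|U_{j+1}-U_j\|\le C\kappa^j$, successive derivatives differ by $O((j+1)\kappa^j)$. They converge uniformly, which proves claim 1.

For claim 2, let $(x,r)$ have any simple density, and let $Q^\pm$ be the law of $(x,\mp Mr)$. Then
$$\partial_{Q^+}\bar u-\partial_{Q^-}\bar u=B\sum_{j\ge0}\mathbb E\big[U(\mathbf s^{j,+})-U(\mathbf s^{j,-})\big].$$
In $\mathbf s^{j,\pm}$, one sample of the batch of age $j$ has law $Q^\pm$ and all other samples have law $P_0$. By (6), the $j$-th term is $O(\kappa^j)$ uniformly in $M$.

As $M\to\infty$, the standardized gradient of that batch tends to $\pm\sigma$, where $\sigma_k=N(J_k(x,\theta)r)$. The two signs give the same denominator in $U$. By dominated convergence, the difference tends to $2B\,\mathbb E\psi(\sigma)$. Here $\psi$ acts on each coordinate $e$ by $\psi_e(z)=z\,\omega_e(|z|)$, with
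$$\omega_e(z)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\;\mathbb E\,\frac1{\rho\Big(\sqrt{v_{e,j}+(1-\beta_2)\beta_2^jz^2}\Big)},$$
and $v_{e,j}$ is the second-moment accumulator with the batch of age $j$ removed. Each $\omega_e$ is positive and continuous, and does not depend on the law of $(x,r)$. It equals one in Variant N and is strictly decreasing in Variant A.

Suppose $(w^{(i)})$ is orthogonal to all the vectors in claim 2, and let $\psi^{(i)}$ be the map $\psi$ at $\theta^{(i)}$, restricted to tensor $k_i$. The density of $(x,r)$ was arbitrary, so (3) holds for the test functions $\Psi_i=\langle w^{(i)},\psi^{(i)}(\cdot)\rangle$. By independence, $\Psi_i=0$ on $\Sigma_{k_i}$. It remains to show that $w=w^{(i)}$ is zero.

For a vector tensor, or in Variant N, the set $\Sigma_{k_i}$ contains the standard basis, and $w=0$ follows. For a matrix in Variant A, we have
$$\sum_{a,b}w_{ab}\,\psi_{ab}(\delta_az_b)=0\qquad\text{for all unit vectors }\delta\text{ and all unit vectors }z\perp\mathbf 1 .$$
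Changing the sign of $\delta_a$ isolates row $a$. There are at least two rows, so $\delta_a$ ranges over $[-1,1]$. The odd functions $g_b=w_{ab}\psi_{ab}$ therefore satisfy $\sum_bg_b(z_b)=0$ whenever $z\perp\mathbf 1$ and $\|z\|\le1$.

Take distinct columns $b,c,d$. The choice $z=(e_b-e_c)/3$ gives $g_c(1/3)=g_b(1/3)$, and likewise $g_d(1/3)=g_b(1/3)$. The choice $z=(2e_b-e_c-e_d)/3$ then gives $g_b(2/3)=2g_b(1/3)$. This says $w_{ab}\big(\omega_{ab}(2/3)-\omega_{ab}(1/3)\big)=0$, so $w_{ab}=0$. ∎

**Lemma A.3 (Counting).** Let $\mathcal M$ be a smooth submanifold of a Euclidean space. Suppose that each $\mu\in\mathcal M$ determines, smoothly, an independent list $(\theta^{(i)}(\mu),k_i)$ in a fixed tame set and targets $T_i(\mu)\in E_{k_i}$. If $\dim\mathcal M<p':=\sum_i\dim E_{k_i}$, then for generic $P$ no $\mu$ solves
$$\bar u_{k_i}(\theta^{(i)}(\mu),P)=T_i(\mu)\quad\text{for all }i .$$

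*Proof.* Let $F(\mu,P)\in\mathbb R^{p'}$ be the difference of the two sides. For a compact set $K\subset\mathcal M$, the set of $P$ for which $F(\cdot,P)$ has no zero in $K$ is open, by Lemma A.1. Since $\mathcal M$ is a countable union of compact sets, it suffices to show that this set is dense.

Fix a simple $P_0$. By Lemma A.2 and compactness, there are finitely many simple $Q_h$ and an $\varepsilon>0$ such that $\partial_\alpha F(\mu,P_\alpha)$ is surjective for all $\mu\in K$ and $\alpha\in(0,\varepsilon)^H$. We show that, for almost every such $\alpha$, there is no zero in $K$.

Near a zero, split $\alpha=(\alpha',\alpha'')$ so that $\alpha'\in\mathbb R^{p'}$ and $\partial_{\alpha'}F$ is invertible. On a small product neighborhood, continuity of this derivative gives $c>0$ such that
$$\|F(\mu,P_{\alpha',\alpha''})-F(\mu,P_{\tilde\alpha',\alpha''})\|\ge c\,\|\alpha'-\tilde\alpha'\|.$$
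Choose $\vartheta$ with $\dim\mathcal M/p'<\vartheta<1$. By Lemma A.1, two zeros $(\mu,\alpha',\alpha'')$ and $(\tilde\mu,\tilde\alpha',\alpha'')$ in this neighborhood satisfy $\|\alpha'-\tilde\alpha'\|\le C\|\mu-\tilde\mu\|^\vartheta$.

For fixed $\alpha''$, the values of $\alpha'$ that admit a zero thus form a $\vartheta$-Hölder image of a subset of $\mathcal M$. This image has Hausdorff dimension at most $\dim\mathcal M/\vartheta<p'$, so it is Lebesgue null. Fubini's theorem and a countable cover of the zero set prove the claim. Finally, $P_\alpha\to P_0$ as $\alpha\to0$, which gives density. ∎

**Lemma A.4 (Averaging).** Let $\mathcal R$ be regular. One can write
$$u^t=\bar u(\theta^t)+\xi^t+R^t-R^{t+1}+\varepsilon^t,\tag{7}$$
where $\xi^t$, $R^t$ and $\varepsilon^t$ are uniformly bounded and $(\xi^t)$ is a martingale difference sequence. Let $\tilde\theta^t=e^{c^t}\theta^t$, with arbitrary $c^t\in\mathcal S$.

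1. If $\tilde\theta^t$ eventually stays in a compact subset of $\mathcal R$ and $\tilde\theta^{t+1}-\tilde\theta^t\to0$, then $\varepsilon^t\to0$.
2. Almost surely, if $\tilde\theta^t\to\theta^*\in\mathcal R$, then $\theta^t/\tau_t\to V(\theta^*)$.

*Proof.* With $s'_1,s'_2,\dots$ independent copies of $s(\theta)$, define
$$R(\theta,\mathbf s)=\sum_{j\ge1}\big(\mathbb E\,U(s'_j,\dots,s'_1,\mathbf s)-\bar u(\theta)\big).$$
By (6), the $j$-th term is $O(\kappa^j)$. Let $\mathbf s^t=(s^{t-1},\dots,s^0,0,\dots)$, and set
$$R^t=R(\theta^t,\mathbf s^t),\qquad \varepsilon^t=R(\theta^{t+1},\mathbf s^{t+1})-R(\theta^t,\mathbf s^{t+1}).$$
Then (7) holds with $\xi^t=u^t-\bar u(\theta^t)+R(\theta^t,\mathbf s^{t+1})-R^t$. Shifting the index in the series shows that $\mathbb E[\xi^t\mid\mathcal F_t]=0$.

On $\mathcal R$, the function $R$ is invariant under $\mathcal S$. Also, by (6),
$$\|R(\theta,\mathbf s)-R(\theta',\mathbf s)\|\le C\sum_j\min\big(\kappa^j,\ \mathbb E\|s(\theta)-s(\theta')\|\big).$$
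Claim 1 now follows from Lemma A.1.

For claim 2, equations (1) and (7) give
$$\theta^t-\theta^0=\sum_{i<t}\eta_iV(\theta^i)-\sum_{i<t}\eta_i\big(\xi^i+R^i-R^{i+1}+\varepsilon^i\big).$$
Since $\eta_i$ is non-increasing, summation by parts yields
$$\Big\|\sum_{t\le i<t'}\eta_i(R^i-R^{i+1})\Big\|\le C\eta_t.\tag{8}$$
Moreover $\sum_i\eta_i^2/\tau_{i+1}^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{i<t}\eta_i\xi^i=o(\tau_t)$ almost surely. If $\tilde\theta^t\to\theta^*$, then $\varepsilon^i\to0$, and $V(\theta^i)=V(\tilde\theta^i)\to V(\theta^*)$ by (2). Dividing by $\tau_t$ proves the claim. ∎

*Proof of Theorem 3.3.* Fix $Z\subset\{1,\dots,D\}$ with $|Z|<\dim\mathcal S$, and let
$$\mathcal M=\big\{\theta\in\mathcal R:\ (\log\|\theta_k\|)_k\perp\mathcal S\big\}\times\mathbb R^Z .$$
This manifold has dimension $p-\dim\mathcal S+|Z|<p$. For $(\theta,b)\in\mathcal M$, set $b_k=0$ outside $Z$. Apply Lemma A.3 to the list $(\theta,1),\dots,(\theta,D)$ with targets $-(\lambda_k+b_k)\theta_k$. For generic $P$, the system $V_k(\theta)=b_k\theta_k$ has no solution in $\mathcal M$.

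Every $\mathcal S$-orbit in $\mathcal R$ meets the first factor of $\mathcal M$. Using (2) and intersecting over the finitely many sets $Z$ proves claim 1.

If $\theta^t\to\theta^*\in\mathcal R$, then Lemma A.4 gives $V(\theta^*)=\lim\theta^t/\tau_t=0$ almost surely. This contradicts claim 1 and proves claim 2. ∎

### A.2 Proof of Theorem 3.4

Suppose $\bar\theta^t\to\theta^*\in\mathcal R$. By Lemma A.4, $\theta^t/\tau_t\to V(\theta^*)$. For $k>L$, the tensor $\theta_k^t$ converges, so $V_k(\theta^*)=0$. For $k\le L$, its direction converges to that of $\theta_k^*$, so $V_k(\theta^*)$ is a nonnegative multiple of $\theta_k^*$.

By Theorem 3.3, at least $L-1$ of these multiples are nonzero. The product $\prod_{k\le L}\|\theta_k^t\|$ converges to a positive finite number, so exactly $L-1$ of them are nonzero. Let $j$ be the remaining index. Both asymptotic formulas for the norms follow.

The symmetry gives
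$$G_j(\theta^t)=\frac{\|\bar\theta_j^t\|}{\|\theta_j^t\|}\,G_j(\bar\theta^t).$$
By tameness and dominated convergence, $\theta\mapsto\mathbb E\|G_j(\theta)\|$ is finite and continuous on $\mathcal R$. It is positive by Lemma A.1. This proves the formula for the gradient.

Next, $\tau_t^{L-1}\theta_j^t$ converges and $\tau_{t+1}/\tau_t\to1$. Since $\lambda_j=0$, it follows that $\eta_t\tau_t^{L-1}\|u_j^t\|\to0$. Almost surely $\|s_j^t\|=1$ whenever $\theta^t\in\mathcal R$. Hence, for large $t$,
$$1-\beta_1=\|m_j^t-\beta_1m_j^{t-1}\|\le\rho(1)\big(\|u_j^t\|+\|u_j^{t-1}\|\big).$$
Multiplying by $\eta_t\tau_t^{L-1}$ and using $\eta_t\le\eta_{t-1}$ gives $\eta_t\tau_t^{L-1}\to0$. Consequently $\tau_{t+1}^L-\tau_t^L\le L\eta_t\tau_{t+1}^{L-1}\to0$, and so $\tau_t^L=o(t)$.

For a power schedule with $a<1$, the quantity $\eta_t\tau_t^{L-1}$ has order $t^{L-1-La}$. For $a=1$, it tends to zero. ∎

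### A.3 Proof of Theorem 3.5

Let $h_{k-1}(x)$ be the input to layer $k$, and let $\delta_k(x,r)$ be the gradient of $\langle r,f\rangle$ with respect to $W_kh_{k-1}$. In this subsection, $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ in Variant A and $\Pi=I$ in Variant N. Then
$$J_k(x,\theta)r=\delta_k\,(\Pi h_{k-1})^\top .$$
Suppose all weights are invertible. Then $h_{k-1}$ is a positively homogeneous homeomorphism of $\mathbb R^n$. The map $r\mapsto\delta_k$ is invertible and depends on $x$ only through the activation pattern.

A *neuron rescaling* is given by positive diagonal matrices $\Lambda_0,\dots,\Lambda_D$ with $\Lambda_0=\Lambda_D=I$. It acts by $W_k\mapsto\Lambda_kW_k\Lambda_{k-1}^{-1}$ and preserves $f$. It changes $J_kr$ into
$$\Lambda_k^{-1}\delta_k\,(\Pi\Lambda_{k-1}h_{k-1})^\top.\tag{9}$$

**Lemma A.5.**

1. The set of parameters with invertible weights is tame.
2. The set $\mathcal N$ is regular.
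3. Let $k\ge2$, and let $\theta^{(i)}$ be finitely many neuron rescalings of one point of $\mathcal N$, with pairwise non-proportional matrices $\Lambda_{k-1}^{(i)}$. Then the list $(\theta^{(i)},k)$ is independent.

*Proof.* **Tameness.** On a compact set, the singular values of all partial products lie in $[1/C,C]$. The output and the pre-activations are Lipschitz in $\theta$. At every $x$, each pre-activation equals one of finitely many linear forms in $x$, all of norm at least $1/C$.

The activation patterns of $\theta$ and $\theta'$ therefore agree outside finitely many slabs, of total volume $C\|\theta-\theta'\|$. Where they agree, the maps $J_k$ differ by at most $C\|\theta-\theta'\|$. Finally, $\|J_k\|\ge\|\Pi h_{k-1}(x)\|/C$, so the set $\{\|J_k\|\le t\}$ lies in finitely many slabs of width $Ct$.

**Independence in Variant A.** A relation (3) extends by continuity to all $(x,r)$ where no pre-activation and none of the gradients involved vanishes.

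For claim 2, fix $k$ and a unit vector $\delta$. Choose $x^*\in\mathcal X$ such that $h_{k-1}(x^*)$ is a positive multiple of $\mathbf 1$. No partial product has $\mathbf 1$ as an eigenvector, so $\Pi h_{l-1}(x^*)\ne0$ for $l\ne k$.

Given a unit vector $z\perp\mathbf 1$, choose inputs $x_j\to x^*$ with no zero pre-activation and with $N(\Pi h_{k-1}(x_j))\to z$. After passing to a subsequence, they share one activation pattern. Choose $r$ so that $\delta_k=\delta$ for this pattern. In the limit, (3) reads
$$\Psi_k(\delta z^\top)=-\sum_{l\ne k}\Psi_l\big(N(\delta_l)\,N(\Pi h_{l-1}(x^*))^\top\big).$$
The right side depends on $z$ only through the pattern. The continuous function $z\mapsto\Psi_k(\delta z^\top)$ thus takes finitely many values on the unit sphere of $\mathbf 1^\perp$, which is connected. So it is constant, and it vanishes because it is odd.

For claim 3, use (9) and treat $\delta_k$ and $h_{k-1}$ as free variables, which continuity and homogeneity allow. Take
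$$\delta_k=\Lambda_k^{(i)}\delta,\qquad h_{k-1}=(\Lambda_{k-1}^{(i)})^{-1}(\mathbf 1\pm\varepsilon z).$$
The $i$-th term of (3) is $\pm\Psi_i(\delta z^\top)$. By non-proportionality, every other term has a limit as $\varepsilon\to0$ that does not depend on the sign. Hence $\Psi_i(\delta z^\top)=0$.

**Independence in Variant N.** We use the following fact. Let $q_i$ be pairwise non-proportional positive definite quadratic forms, and let $l_i$ be linear forms. If $\sum_il_i/\sqrt{q_i}=0$ on an open set, then every $l_i$ is zero.

To prove it, restrict to a generic affine line meeting that open set. The $q_i$ become pairwise non-proportional real quadratics without real roots. Their complex roots are therefore simple and pairwise distinct. Analytic continuation around a root of $q_i$ changes the sign of the $i$-th term only. So $l_i$ vanishes on the line, and hence everywhere.

For claim 2, apply this fact with $r$ fixed, on an open set where the activation pattern is constant. The forms $\|h_{k-1}(x)\|^2$ are pairwise non-proportional, because no partial product is a multiple of an orthogonal matrix. For claim 3, apply it to the forms $\|\Lambda_{k-1}^{(i)}h\|^2$. In both cases, letting $r$ vary shows that each linear test function vanishes on all rank-one matrices.

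Finally, $\mathcal N$ is open and invariant under positive scalings of the layers, so it is regular. ∎

**Lemma A.6 (Local identifiability).** Every $\theta\in\mathcal N$ has a neighborhood in which any parameter defining the same function is a neuron rescaling of $\theta$.

*Proof.* We use induction on $D$, the case $D=1$ being trivial. By homogeneity, two networks that agree on $\mathcal X$ agree on $\mathbb R^n$. Let $\theta'\in\mathcal N$ be close to $\theta$ and define the same function $f$. Let $H_i$ and $H_i'$ be the kernels of the $i$-th rows of $W_1$ and $W_1'$.

In the coordinates $z=W_1'x$, each deeper pre-activation of $\theta'$ is piecewise a linear form with no zero coefficient. At almost every point of $H_i'$, all other pre-activations are therefore nonzero. The Jacobian determinants of $f$ on the two sides of such a point have ratio $\ell$, so $f$ is not differentiable there.

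On the other hand, $f$ is differentiable outside a finite family of hyperplanes determined by $\theta$, which includes $H_i$. So $H_i'$ belongs to this family. It is close to $H_i$, hence equal to it.

Thus $W_1'=\Lambda_1W_1$ for a positive diagonal matrix $\Lambda_1$ close to $I$. Absorb $\Lambda_1$ into $W_2'$. Since $x\mapsto\operatorname{act}(W_1x)$ is onto, the two remaining networks of depth $D-1$ agree, and the induction hypothesis applies. ∎

*Proof of Theorem 3.5.* The layers form a chain by positive homogeneity, and $\mathcal N$ is regular by Lemma A.5. We may assume that $P$ has full support.

We will twice use a consequence of Lévy's zero–one law. For any events $A_i$, almost surely, if $\limsup_t\mathbb P(\bigcup_{i\ge t}A_i\mid\mathcal F_t)>0$, then infinitely many $A_i$ occur.

Assume conditions 1 and 2, and pick $x$ at which the limit function is nonzero. On a compact subset of $\mathcal N$, the quantity $\|f(x;\cdot)\|$ is bounded above and away from zero. By homogeneity, the same is eventually true of $\prod_k\|W_k^t\|$. So $\bar\theta^t$ eventually stays in a compact set $K\subset\mathcal N$. By a countable exhaustion of $\mathcal N$, we may fix $K$.

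**Step 1: the relative steps $\eta_t/\|W_k^t\|$ tend to zero.** Fix $\sigma\in\Sigma_k$ with a single nonzero row, and $\varepsilon\in(0,1)$. For each $\theta\in K$, a nonempty open set of samples has standardized gradient within $\varepsilon$ of $\sigma$. The matrices with such directions form a convex cone, so a batch of such samples has the same property.

Hence $\mathbb P(\|s_k(\theta)-\sigma\|<\varepsilon)>0$. This probability is lower semicontinuous in $\theta$ by Lemma A.1, so it is at least some $p_\varepsilon>0$ on $K$.

Fix $M$. Suppose that $\|W_k^t\|\le M\eta_t$ and that the next $H$ standardized gradients of layer $k$ are within $\varepsilon$ of $\sigma$. Put $\tilde\sigma=\sigma/\rho(|\sigma|)$, which has rank one. By (6) and $\eta_{t+1}/\eta_t\to1$,
$$\Big\|\frac{W_k^{t+H}}{H\eta_t}+\tilde\sigma\Big\|\le\frac{M+C}{H}+C\varepsilon+o(1)\qquad(t\to\infty).$$
The layers of points in $K$ have bounded condition numbers. For large $H$, small $\varepsilon$ and large $t$, the estimate therefore forces $\bar\theta^{t+H}\notin K$.

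At any late time with $\|W_k^t\|\le M\eta_t$, the conditional probability of being outside $K$ within $H$ steps is thus at least $p_\varepsilon^H$. By Lévy's law, there are almost surely only finitely many such times on our event. As $M$ is arbitrary, the step is proved.

It follows that $\bar\theta^{t+1}-\bar\theta^t\to0$, and hence $\varepsilon^t\to0$ in (7). The set $\Omega$ of cluster points of $\bar\theta^t$ is compact and connected, and all its points define the same function. By Lemma A.6 and connectedness, $\Omega$ consists of neuron rescalings of a single point $\theta^*\in\Omega$.

**Step 2: the mean update is tangent to the neuron rescalings.** We show that, for every $\theta=(W_1,\dots,W_D)\in\Omega$ and every $k$,
$$\bar u_k(\theta)=\Delta W_k+W_k\Delta'\quad\text{for some diagonal matrices }\Delta,\Delta'.\tag{10}$$

Let $\mathcal C$ be the cone of matrices $\Lambda W_k^*\Lambda'$ with $\Lambda,\Lambda'$ positive diagonal. In entrywise logarithmic coordinates it is an affine subspace, so it is an embedded manifold. Its tangent space at $W_k$ consists of the matrices on the right of (10).

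Because $W_k^*$ has no zero entry, $N(W_k)$ determines $\Lambda_{k-1}$ and $\Lambda_k$ up to scalars. By (9), it then determines $\bar u_k$ on $\Omega$. By compactness, $\bar u_k(\theta^t)$ is therefore close to $\bar u_k(\theta)$ whenever $t$ is large and $N(W_k^t)$ is close to $N(W_k)$.

Fix a small rational $h>0$. Let $t^+$ be the first time with $\tau_{t^+}-\tau_t\ge h\|W_k^t\|$. It is $\mathcal F_t$-measurable. Set
$$Z_t=\frac1{\|W_k^t\|}\sum_{t\le i<t^+}\eta_i\xi_k^i,\qquad r_t=\frac{\eta_t}{\|W_k^t\|}.$$
Then $\mathbb E[\|Z_t\|^2\mid\mathcal F_t]\le Cr_t(h+r_t)$, which tends to zero by Step 1.

Apply Chebyshev's inequality and Lévy's law to the events $\{N(W_k^t)\in O,\ \|Z_t\|\le\varepsilon\}$, for all rational balls $O$ and all rational $h,\varepsilon>0$. Almost surely, for every $\theta\in\Omega$ and every rational $h$, there is a sequence of times along which $N(W_k^t)\to N(W_k)$ and $Z_t\to0$.

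Between $t$ and $t^+$, the direction of layer $k$ changes by at most $Ch+o(1)$. Equations (7) and (8) therefore show that, along this sequence, every cluster point of $W_k^{t^+}/\|W_k^t\|$ has the form
$$N(W_k)-h\,\bar u_k(\theta)+o(h)\qquad(h\to0).$$
Such a point is a positive multiple of the $k$-th layer of a point of $\Omega$, so it belongs to $\mathcal C$. Letting $h\to0$ proves (10).

**Step 3: for generic data, $\Omega$ is a single point.** Fix $k\in\{2,\dots,D\}$ and put $H=Dn^2$. Let $\mathcal M$ consist of a point $\theta^*\in\mathcal N$ together with $H$ quadruples of diagonal matrices $(\Lambda_{k-1}^{(i)},\Lambda_k^{(i)},\Delta^{(i)},\Delta'^{(i)})$. We require the $\Lambda$'s to be positive with first entry one, the $\Lambda_{k-1}^{(i)}$ to be pairwise distinct, and $\Lambda_k^{(i)}=I$ if $k=D$.

Let $\theta^{(i)}$ be the rescaling of $\theta^*$ by $\Lambda_{k-1}^{(i)}$ and $\Lambda_k^{(i)}$, with all other $\Lambda$'s equal to $I$. The list $(\theta^{(i)},k)$ is independent by Lemma A.5. Since $n^2-4n+2\ge2$,
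$$\dim\mathcal M\le Dn^2+H(4n-2)<Hn^2 .$$
By Lemma A.3, for generic $P$, no point of $\mathcal M$ satisfies (10) at all $H$ parameters $\theta^{(i)}$.

By (9), whether (10) holds at a rescaling of $\theta^*$ depends only on $\Lambda_{k-1}$ and $\Lambda_k$ up to scalars. Step 2 therefore shows that, up to scalars, $\Lambda_{k-1}$ takes fewer than $H$ values on $\Omega$. This holds for every $k$.

These values determine a point of $\Omega$, because its layers are balanced. So $\Omega$ is finite, and being connected, it is a single point. Thus $\bar\theta^t$ converges in $\mathcal N$, and Theorem 3.4 applies. ∎

### A.4 Proof of Proposition 3.6

Let $F$ be the population loss, let $T$ be the tangent space to the orbit at $\theta^*$, and put $\tilde V=-\mathbb EN(G)$. Choose Lie algebra elements $A_i$ such that the vectors $A_i\theta^*$ form a basis of $T$. Invariance gives $\langle G(\theta),A_i\theta\rangle=0$, and hence $\langle\tilde V(\theta),A_i\theta\rangle=0$.

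Take a closed ball centered at $\theta^*$ in the affine space $\theta^*+T^\perp$. If it is small enough, the matrix $(\langle A_i\theta^*,A_j\theta\rangle)_{ij}$ is invertible on it, and $\langle\nabla F(\theta),\theta-\theta^*\rangle>0$ on its boundary. Uniformly on that boundary,
$$\mathbb E\|N(G)-N(\nabla F)\|\le\frac{2\,\mathbb E\|G/B-\nabla F\|}{\|\nabla F\|}=O(B^{-1/2}).$$
For large $B$, we thus have $\langle\tilde V(\theta),\theta-\theta^*\rangle<0$ on the boundary. For fixed $B$, this inequality persists under small changes of $P$.

The field $\tilde V$ is continuous, because $G\ne0$ almost surely. Brouwer's theorem gives a point of the ball at which the projection of $\tilde V$ onto $T^\perp$ vanishes. At this point, $\tilde V$ lies in $T$ and is orthogonal to every $A_i\theta$. So it is zero. ∎

### A.5 Proof of Proposition 5.1

The set is open and invariant under positive scalings of the tensors. Put $\bar x=\operatorname{LN}(x)$, $g=W^\top(\nu\odot r)$ and $z=W(\gamma\odot\bar x)$. The three centralized gradients are
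$$J_\gamma r=g\odot\bar x,\qquad J_\nu r=r\odot z,\qquad J_Wr=(\nu\odot r)\big(\Pi(\gamma\odot\bar x)\big)^\top .$$
The map $r\mapsto g$ is invertible. Since $\langle\mathbf 1,\gamma^{-1}\rangle\ne0$, the map $\bar x\mapsto\Pi(\gamma\odot\bar x)$ is a bijection of $\mathbf 1^\perp$. On compact sets, the three maps $J$ are therefore bounded away from zero. They and $f$ are polynomial in the parameters with bounded coefficients, so the set is tame.

Suppose (3) holds. By continuity and homogeneity, it holds for all $\bar x\perp\mathbf 1$ and all $r$ at which the three gradients are nonzero. For a unit vector $\sigma$, take
$$\bar x=e_1-e_2+\varepsilon\sum_{j\ge3}\sigma_j(e_j-e_1),\qquad g=\mathbf 1-e_1-e_2+\varepsilon(\sigma_1e_1-\sigma_2e_2).$$
Then $J_\gamma r=\varepsilon\sigma+O(\varepsilon^2)$. At $\varepsilon=0$ the other two gradients are nonzero, because $r\ne0$, $\bar x\ne0$ and $z$ has no zero entry. Letting $\varepsilon\to0$ from both sides gives $\Psi_\gamma(\sigma)=\Psi_\gamma(-\sigma)$. By oddness, $\Psi_\gamma=0$.

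Next, $z$ ranges over the hyperplane normal to $W^{-\top}\gamma^{-1}$. This normal has no zero entry, and $n\ge3$. So the hyperplane contains a vector $z^0$ whose only zero entry is the first, and a vector $z'$ with $z_1'=1$. Take
$$z=z^0+\varepsilon\sigma_1z',\qquad r=e_1+\varepsilon\sum_{j\ge2}(\sigma_j/z_j^0)\,e_j .$$
Then $J_\nu r=\varepsilon\sigma+O(\varepsilon^2)$, while $J_Wr\ne0$ at $\varepsilon=0$. The same argument gives $\Psi_\nu=0$.

Only $\Psi_W$ remains in (3). Since $N(J_Wr)$ ranges over all of $\Sigma_W$, this function vanishes there. ∎

### A.6 Proof of Theorem 5.2

For $L=2$, the set $\{\gamma_2\ne0,\ w\ne0\}$ is tame, since $J_{\gamma_2}=\langle w,x\rangle$ and $J_w=\gamma_2x$. Across the hyperplane $\langle w,x\rangle=0$, the standardized gradient of the gain jumps while that of $w$ is continuous. This gives independence.

For general $L$, put $\Gamma_t=\prod_k\gamma_k^t$, $z^t=\Gamma_tw^t$ and $\chi_t=\operatorname{sign}(y_t-\langle z^t,x_t\rangle)$. While the gains are positive,
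$$w^{t+1}=w^t+\eta_t\chi_tN(x_t),\qquad\gamma_k^{t+1}=\gamma_k^t+\eta_t\chi_t\operatorname{sign}\langle z^t,x_t\rangle .$$
The conditional means of the two directions are $-\nabla\Phi(z^t)$ and $A(z^t)$, where
$$\Phi(z)=\mathbb E\,\frac{|y-\langle z,x\rangle|-|y|}{\|x\|},\qquad A(z)=\mathbb E\big[\operatorname{sign}(y-\langle z,x\rangle)\operatorname{sign}\langle z,x\rangle\big].$$
The function $\Phi$ is convex and $C^1$. It is strictly convex when $P$ has full support. The function $A$ is continuous away from the origin.

**The open set.** Let $x$ be uniform on $\mathcal X$, and let $y=\|x\|\big(\tanh(x_1/\|x\|)+\mathrm{noise}\big)$ with independent standard Gaussian noise. Put $Z=|x_1|/\|x\|$ and $g_s(Z)=\operatorname{erf}\big((\tanh Z-sZ)/\sqrt2\big)$. By symmetry,
$$-\nabla\Phi(se_1)=\mathbb E[Zg_s(Z)]\,e_1,\qquad A(se_1)=\mathbb E\,g_s(Z)\quad(s>0).$$
The first expectation is positive at $s=0$ and negative at $s=1$, so it vanishes at some $s^*\in(0,1)$. Since $\tanh Z/Z$ is decreasing, $g_{s^*}(Z)$ has the sign of $Z_0-Z$ for some $Z_0>0$. Therefore
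$$Z_0\,A(s^*e_1)=\mathbb E\big[(Z_0-Z)\,g_{s^*}(Z)\big]>0 .$$

Choose a closed ball around $s^*e_1$, not containing the origin, on which $A>c$ for some $c>0$. On its boundary, $\Phi>\Phi(s^*e_1)$. Both inequalities persist on an open set $\mathcal U$ of densities. For $P\in\mathcal U$ with full support, $\Phi$ thus has a unique minimizer $z^*$. There is also $r>0$ such that $z\ne0$ and $A(z)\ge c$ whenever $\|z-z^*\|\le r$.

**The gains.** Start with all gains in $(M,2M)$, where $M\ge2$, and with $\|z^0-z^*\|<r/2$. Let $T$ be the first time at which $\|z^t-z^*\|>r$ or some gain is below $M/2$.

Since $a>1/2$, we have $\sum_t\eta_t^2=O(\eta_0^2)$. By Doob's inequality, with probability tending to one as $\eta_0\to0$,
$$\gamma_k^t\ge M/2+c\,\tau_t\qquad\text{for all }k\text{ and all }t\le T.\tag{11}$$

**The predictor.** Let $\tilde\eta_t=\eta_t\Gamma_t$. Since $|\gamma_k^t|\le2M+\tau_t$, for $\eta_0\le1$ we have
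$$\tilde\eta_t\le\bar\eta_t:=C_M\,\eta_0\,(t+1)^{-(La-L+1)},$$
and $La-L+1>0$. Take $\eta_0$ small enough that $\bar\eta_0\le1$. Before time $T$,
$$z^{t+1}=\frac{\Gamma_{t+1}}{\Gamma_t}\big(z^t+\tilde\eta_t\chi_tN(x_t)\big),\qquad\Big|\frac{\Gamma_{t+1}}{\Gamma_t}-1\Big|\le C\tilde\eta_t\big(\min_k\gamma_k^t\big)^{-L}.$$
Hence $Y_t=\|z^t-z^*\|^2$ satisfies
$$Y_{t+1}-Y_t\le\tilde\eta_t\big(-2\langle\nabla\Phi(z^t),z^t-z^*\rangle+\zeta_t+d_t\big),\qquad d_t=C\tilde\eta_t+C\big(\min_k\gamma_k^t\big)^{-L}.$$
Here the $\zeta_t$ are martingale differences bounded by $C$, and $C$ does not depend on $M$ or $\eta_0$.

For $0<\varepsilon\le r^2/4$, let $c_\varepsilon>0$ be the minimum of $\langle\nabla\Phi(z),z-z^*\rangle$ over $\varepsilon\le\|z-z^*\|^2\le r^2$. Whenever $t<T$, $Y_t\ge\varepsilon$ and $d_t\le c_\varepsilon/2$,
$$Y_{t+1}-Y_t\le\tilde\eta_t(\zeta_t-c_\varepsilon)-c_\varepsilon\tilde\eta_t/2.\tag{12}$$
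Call a time $t$ *$\varepsilon$-bad* if $\sum_{t\le i<t'}\tilde\eta_i(\zeta_i-c_\varepsilon)\ge\varepsilon$ for some $t'\le T$. By Hoeffding's lemma, the exponential of $c_\varepsilon/(C^2\bar\eta_t)$ times this sum is a supermartingale. So
$$\mathbb P(t\text{ is }\varepsilon\text{-bad})\le\exp\big(-\varepsilon c_\varepsilon/(C^2\bar\eta_t)\big).$$
These bounds are summable in $t$, and their sum tends to zero with $\eta_0$.

First take $\varepsilon=r^2/4$. Choose $M$ large, and then $\eta_0$ small, so that $d_t\le c_\varepsilon/2$ before $T$. With probability tending to one, (11) holds and no time is $\varepsilon$-bad. By (12), every excursion of $Y_t$ above $\varepsilon$ then stays below $2\varepsilon+C\bar\eta_0$, which is less than $r^2$ for small $\eta_0$. Thus $T=\infty$.

On this event, (11) gives $d_t\to0$ and $\sum_t\tilde\eta_t=\infty$. By the Borel–Cantelli lemma, each rational $\varepsilon$ has only finitely many bad times. Then (12) shows that $Y_t$ returns below $\varepsilon$ infinitely often, and that $\limsup_tY_t\le2\varepsilon$. Hence $z^t\to z^*$, and the balanced parameters converge.

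The martingale part of each gain converges, so $\gamma_k^t/\tau_t\to A(z^*)>0$. The formula for $w^t=z^t/\Gamma_t$ follows. ∎
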